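\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Ex{\mathbb E}
\def\Var{\operatorname{Var}}
\def\mA{\mathcal A}

\title{Partition selection with fewer observations than levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for merging levels of categorical predictors ask for observations on every level. We show that the active factors, the exact number of clusters in each of them and all distinct coefficients can be found when almost all levels are unobserved. Consider $r$ dependent factors with at most $L$ levels and an unknown joint distribution, and an identifiable, well separated model of bounded dimension with normal noise. Suppose that either the sums of coefficients have no ties or the design has overlap. For error probability $1/r$, the minimax sample size is then of order $\sqrt{L\log r}+\log r$ for balanced levels and $L^{2/3}(\log r)^{1/3}+\log r$ for arbitrary level frequencies. One polynomial-time algorithm attains both rates, and the intermediate ones, and estimates the coefficients at the rate $n^{-1/2}$. The condition on ties is exact: every system of coefficients with a tie admits identifiable designs that force an exponent of $L$ arbitrarily close to one.
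\end{abstract}

\section{Introduction}

Postal codes, diagnoses and customer identifiers are factors with thousands of levels. A regression model with such predictors becomes interpretable once most factors are deleted and the levels of the others are merged into a few clusters. This task is called \emph{partition selection}. The Group Lasso \cite{YL} performs the deletion only. Methods that also merge levels include CAS-ANOVA \cite{BR}, DMR \cite{MPP}, SCOPE \cite{SST} and the PDMR algorithm of Nowakowski, Pokarowski, Rejchel and So{\l}tys \cite{NPRS}, whose paper is our starting point.

Several guarantees are available in high dimensions. PDMR is unlikely to return a proper submodel of the true model \cite{NPRS}, and a thresholded relative of PDMR is selection consistent \cite{NPR}. The oracle estimator is a blockwise optimum of the SCOPE objective \cite{SST}. Recently Behdin et al.\ \cite{BBRM} proved exact cluster recovery for a mixed integer program. These results allow many factors, but they do not allow an active factor to have more levels than there are observations. For example, the cone invertibility factor used in \cite{NPR,NPRS} is zero as soon as the active dummy variables outnumber the observations. This limit is reached in the experiments of \cite{NPRS}. The sixth simulation setting there has more active parameters than observations, and one factor of the Airbnb data has 39,393 levels for 49,976 observations.

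An unobserved level cannot be assigned to a cluster. One can still ask which factors are active, how many clusters each has, and what their coefficients are. The answers determine the true model up to the allocation of levels, and in particular they determine its dimension. We find how many observations these answers cost when the dependence between factors and the frequencies of levels are unknown.

The closest results concern numerical predictors. With $p$ predictors and an unknown, well conditioned covariance matrix, the explained variance can be estimated from $o(p)$ observations, but the exponent of $p$ must tend to one as the accuracy increases \cite{KV}. For independent random coefficients, consistent estimation of their distribution takes $p^{1-o(1)}$ observations \cite{FSWW}. Factors with merged levels behave differently.

1. We propose an algorithm, PAIRS, that compares observations sharing a level. For a true model of bounded dimension, with no ties or with overlap, it finds the number of clusters of every factor from $L^{2/3}$ observations, up to terms in $\log r$. For balanced levels $L^{1/2}$ observations suffice. The exponents do not depend on the strength of the dependence or of the signal. PAIRS also estimates the distinct coefficients at the parametric rate and classifies frequently observed levels (Theorem~\ref{upper}).

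2. We prove matching lower bounds for every degree of imbalance (Theorem~\ref{lower}).

3. We characterize the coefficients for which such an exponent holds in all identifiable designs. They are exactly those whose sums have no ties (Theorem~\ref{ties}).

4. For nearly balanced levels we relax the assumptions. With overlap, the exponent $1/2$ holds for an unknown noise distribution. With ties, no overlap and heteroscedastic noise, some exponent below one still holds (Proposition~\ref{general}).

We use several known ideas. The first step of PAIRS is the method of moments for normal mixtures \cite{Lin,WY}. Separation of sums appears in finite-alphabet source separation \cite{BM}. Our two selection rules draw on the common part of two random variables \cite{GK} and on identification from the ends of a support \cite{Cha}. Collision statistics, and the masking of rare levels by frequent ones, come from two-sample testing of discrete distributions, where rates of the same form occur \cite{BFRSW,DK,DGKPP}.

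Section~2 introduces the model and the algorithm, and Section~3 states the results. The proofs are in the supplementary materials.

\section{Linear models and the algorithm}

We observe $n$ independent copies of $(x,y)$, where $x=(x_1,\ldots,x_r)\in\{1,\ldots,L\}^r$, $r,L\ge2$, and
\[
y=\mu+\varepsilon,\qquad \mu=\beta_0+\sum_{k=1}^r f_k(x_k).
\]
Here $f_k(j)$ is the coefficient of level $j$ of factor $k$. The distribution of $x$ is unknown. Levels of probability zero are ignored, so factors may have different numbers of levels. We fix the parametrization by $\min_jf_k(j)=0$.

\subsection{Notations}

Let $V_k$ be the set of values of $f_k$ and $d_k=|V_k|$. Levels with the same value form a \emph{cluster}. The set of active factors is $S=\{k:d_k>1\}$ and the model dimension is $1+\sum_k(d_k-1)$. We often write $f_k$ for $f_k(x_k)$, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

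Put $\pi_{j,k}=P(x_k=j)$. Imbalance is measured by a number $\chi\in[1/L,1]$ such that
\begin{equation}\label{chi}
\sum_j\pi_{j,k}^2\le\chi\quad\text{for all }k .
\end{equation}
Thus $\chi=1/L$ means balanced levels and $\chi=1$ is no restriction.

Fix an integer $B\ge2$. A random variable is \emph{$B$-separated} if its values lie in $[-B,B]$, differ by at least $1/B$, and each have probability at least $1/B$. It has at most $B$ values. The basic assumptions are:
\begin{itemize}
\item[(A1)] $|S|\le B$, and $\mu$ and all $f_k$ are $B$-separated.
\item[(A2)] $\Var\big(\sum_{k\in A}\phi_k(x_k)\big)\ge B^{-1}\sum_{k\in A}\Var\phi_k(x_k)$ for all sets $A$ of at most $2B$ factors and all functions $\phi_k$.
\item[(A3)] $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, with unknown $\sigma\in[0,B]$.
\end{itemize}
Assumption (A2) makes the model identifiable. It is a sparse eigenvalue condition on the population. The design matrix of the active factors may be singular.

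Let $g_k=\mu-f_k$, and let $g_k^-$ and $g_k^+$ be its smallest and largest values. A level $j$ of factor $k$ is \emph{full} if both $P(g_k=g_k^-\mid x_k=j)$ and $P(g_k=g_k^+\mid x_k=j)$ are at least $1/B$. We use either of two regularity conditions:
\begin{itemize}
\item[(R1)] \emph{No ties.} The map $(v_1,\ldots,v_r)\mapsto\sum_kv_k$ is injective on $V_1\times\cdots\times V_r$.
\item[(R2)] \emph{Overlap.} In each cluster of each factor, the full levels have total probability at least $1/B$.
\end{itemize}
Condition (R1) does not involve the design and holds for almost all values of the distinct coefficients. Condition (R2) permits ties. Given (A1), it holds for independent factors. It also holds whenever, given any level of one factor, each combination of clusters of the other factors has probability at least $1/B$.

Let $\mA$ be the set of values of $\mu$, and put
\[
p_k(a|j)=P(\mu=a\mid x_k=j),\qquad q_k(a,a')=\sum_j\pi_{j,k}\,p_k(a|j)\,p_k(a'|j).
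\]
For an error probability $\alpha\in(0,1/10]$ we write $t=\log(1/\alpha)$ and $u=\log(r/\alpha)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$, which may change from line to line.

\subsection{The algorithm}

The value of $\mu$ cannot be read from one observation, but its indicator has a bounded unbiased estimator. For $a\in\mA$ let $\sum_lc_{a,l}z^l$ be the Lagrange polynomial equal to $1$ at $e^{\mathrm ia/B}$ and to $0$ at $e^{\mathrm ia'/B}$ for the other $a'\in\mA$. Then
\begin{equation}\label{h}
h_a(y)=\operatorname{Re}\sum_lc_{a,l}\,e^{l^2\sigma^2/(2B^2)}e^{\mathrm ily/B}
\quad\text{satisfies}\quad \Ex[h_a(y)\mid x]=\mathbf 1\{\mu=a\}.
\end{equation}
PAIRS uses $B$, $\alpha$ and two constants $C_1$ and $\eta$ that depend only on $B$. It has three steps.

\medskip\noindent{\bf (1) Values of the regression function.} Estimate the first $2B$ moments of $y$ by medians of means over $\lceil Ct\rceil$ blocks. Find a $B$-separated distribution and $\hat\sigma\in[0,B]$ such that its convolution with $N(0,\hat\sigma^2)$ has the nearest moment vector, up to an error $n^{-1/2}$. Let $\hat\mA$ be its support. Define $\hat h_a$ by \eqref{h} with $\hat\mA$ and $\hat\sigma$.

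\medskip\noindent{\bf (2) Pairs.} For each factor $k$ divide the $n_{j,k}$ observations on level $j$, in their original order, into $\lfloor n_{j,k}/2\rfloor$ disjoint pairs. Let $N_k$ be the total number of pairs. Form a graph $G_k$ on $\hat\mA$, with loops allowed, by joining $a\le a'$ when
\[
\sum_{\text{pairs }(i,i')}\hat h_a(y_i)\,\hat h_{a'}(y_{i'})>C_1\sqrt{N_ku}.
\]

\noindent{\bf (3) Selection.}

\noindent{\bf (3a)} Look for a \emph{certificate}. It consists of a set $A$ of at most $B$ factors, a number $b$, and functions $\phi_k:\hat\mA\to[0,B]$, $k\in A$, such that $\phi_k$ agrees at the two ends of every edge of $G_k$ and
\[
\Big|b+\sum_{k\in A}\phi_k(a)-a\Big|\le\sqrt\eta\quad\text{for all }a\in\hat\mA .
\]
If there is one, put $\phi_k=0$ for $k\notin A$. Sort the values of $\phi_k$ and cut them at gaps larger than $1/(2B)$. Let $\hat d_k$ be the number of groups and $\rho_k(a)$ the rank of the group containing $\phi_k(a)$. Estimate the sets $V_k$ by least squares regression of the points $a\in\hat\mA$ on the factors $\rho_k(a)$, with an intercept and with rank $1$ as the reference level.

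\noindent{\bf (3b)} If there is no certificate, keep the edges of $G_k$ whose length $a'-a$ is within $1/(2B)$ of the largest. Let $\hat d_k$ be their number. Their lower ends, minus the smallest of them, estimate $V_k$. For a lower end $a$ let $\rho_k(a)$ be its rank.

\noindent{\bf (3c)} Delete the factors with $\hat d_k=1$. For a level $j$ of a remaining factor, find the smallest $a$ for which the mean of $\hat h_a(y_i)$ on that level exceeds $1/(2B)$. Assign $j$ to the cluster $\rho_k(a)$, if this is defined.

\medskip
The number of possible graphs is bounded, and in (3a) it is enough to retain $B$ factors with each graph. So (3a) solves a bounded number of linear programs of bounded size. Steps (2) and (3) take $O(rn\log n)$ operations. Step (1) does not depend on $r$ or $L$ and can be done on a grid of size polynomial in $n$.

\section{Statistical properties of PAIRS}

The sample size is governed by
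\[
\Psi(\chi,u)=u+\min\big\{L\sqrt{\chi u},\ L^{2/3}u^{1/3}\big\}.
\]

\subsection{Estimation consistency of the first two steps}

\begin{lemma}\label{atoms}
Assume (A1), (A3) and $n\ge Ct$. With probability at least $1-\alpha/4$ we have $|\hat\mA|=|\mA|$, and the increasing bijection $a\mapsto\hat a$ satisfies
\[
|\hat a-a|+\sup_y|\hat h_{\hat a}(y)-h_a(y)|\le C\sqrt{t/n}\quad\text{for all }a\in\mA.
\]
\end{lemma}

On this event we regard $G_k$ as a graph on $\mA$. It records which values of $\mu$ can occur on a common level of factor $k$.

\begin{lemma}\label{graph}
Assume (A1), (A3) and \eqref{chi}. There is $C_1=C_1(B)$, and for each $\eta\in(0,1)$ there is $C_0=C_0(B,\eta)$, with the following property. If $n\ge C_0\Psi(\chi,u)$, then with probability at least $1-3\alpha/4$ the conclusion of Lemma~\ref{atoms} holds and, for all $k,a,a'$,
\[
q_k(a,a')\ge\eta\ \Longrightarrow\ \{a,a'\}\in G_k\ \Longrightarrow\ q_k(a,a')>0 .
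\]
\end{lemma}

\subsection{Partition selection of PAIRS}

\begin{theorem}\label{upper}
Assume (A1)--(A3), \eqref{chi} and at least one of (R1), (R2). If
\[
n\ge C\,\Psi\big(\chi,\log(r/\alpha)\big),
\]
then the following hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(i)] $\hat d_k=d_k$ for all $k$. In particular, PAIRS returns the true set of active factors and the true model dimension.
\item[(ii)] Every element of every $V_k$ is estimated with error at most $C\sqrt{\log(1/\alpha)/n}$.
\item[(iii)] Under (R1), every level observed at least $C\log(n/\alpha)$ times is assigned to its true cluster. Under (R2), this holds for every such level that is full.
\end{itemize}
\end{theorem}

PAIRS needs neither $\chi$ nor the knowledge of which regularity condition holds. The rate in (ii) is that of an oracle who knows the partition. Part (i) excludes models that are too large as well as models that are too small. If all levels of the active factors meet the requirement in (iii), the whole partition is recovered.

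\begin{theorem}\label{lower}
There are absolute constants $B_0$ and $c>0$ with the following property. Let $B\ge B_0$. Suppose that a selector satisfies $P(\hat S\ne S)\le\alpha$ for all models obeying (A1)--(A3), \eqref{chi} and both (R1) and (R2). Then
\[
n\ge c\,\big[\Psi\big(\chi,\log(1/\alpha)\big)+\Psi(1/L,\log r)\big].
\]
\end{theorem}

Thus for $\alpha\le1/r$ the minimax sample size is of order $\Psi(\chi,\log(r/\alpha))$ for every $\chi$. For balanced levels this is true for every $\alpha\le 1/10$. With $\alpha=1/r$, the two ends of the range of $\chi$ give the rates in the abstract.

The exponent $2/3$ has a simple explanation. Rare levels supply about $n^2/L$ pairs. Moderately frequent levels can supply about $n$ further pairs, which cannot be told apart from the former and produce fluctuations of order $\sqrt n$. The rare levels become visible when $n^2/L$ exceeds $\sqrt n$.

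\subsection{The role of the assumptions}

Call a design \emph{nearly balanced} if all positive $\pi_{j,k}$ lie in $[1/(BL),B/L]$. For such designs, coefficients without ties have exponent $1/2$ whatever $B$ is. No other coefficients have this property.

\begin{theorem}\label{ties}
Let $V_1,\ldots,V_s$ be finite sets with minimum $0$ such that two different elements of $V_1\times\cdots\times V_s$ have the same sum. For every integer $m\ge2$ there are $B$ and $c>0$ such that the following holds for all large $L$, all $r>s$ and all $n\le cL^{1-1/m}$. Every selector has $P(\hat S\ne S)\ge1/3$ for some nearly balanced model that satisfies (A1)--(A3) and whose first $s$ factors have the sets of values $V_1,\ldots,V_s$. This is true even for $\sigma=0$.
\end{theorem}

The exponent nevertheless stays below one for each fixed $B$. Neither this fact nor the exponent $1/2$ under overlap relies on normal noise.

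\begin{proposition}\label{general}
Assume (A1) and a nearly balanced design. In each of the following cases there is a procedure that finds all $d_k$ with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] Condition (R2) holds, $\varepsilon$ is independent of $x$ and has an unknown distribution with $\Ex\varepsilon^2\le B$, and $n\ge C(\sqrt{Lu}+u)$.
\item[(b)] Condition (A2) holds, $\Ex[\varepsilon\mid x]=0$, $\Ex[\varepsilon^2\mid x]\le B$, and $n\ge CL^{1-\gamma}u$, where $\gamma=\gamma(B)>0$.
\end{itemize}
\end{proposition}

Part (a) cancels the noise in a ratio of characteristic functions, in the spirit of \cite{Kot}. Part (b) adapts the polynomial method of \cite{KV}.

\section{Conclusions}

A sparse partition model can be identified long before most of its levels are seen. With no ties or with overlap, the cost ranges from $L^{1/2}$ to $L^{2/3}$ observations according to the imbalance of levels, and the dependence between factors affects only the constant. When both conditions fail, dependence can push the exponent arbitrarily close to one.

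The results have limits. The model dimension and the separation are fixed, whereas earlier guarantees let them vary with $n$. We have not tracked the dependence of the constants on $B$. It involves deconvolution and can be severe, and we make no claim about practical performance. For fixed $\alpha$ and unbalanced levels, our two bounds may differ by a factor of up to $\sqrt{\log r}$. The optimal exponent for an unknown noise distribution together with arbitrary frequencies remains open.

\appendix
\section*{Supplementary materials}

\section{Missing proofs}

\subsection{Proof of Lemma \ref{atoms}}

Parametrize a $B$-separated distribution $\nu$ by its ordered atoms $a$ and their masses $w_a$. The parameters $\theta=(\nu,\sigma^2)$ form a finite union of compact polytopes, one for each number of atoms. Let $\Phi(\theta)$ be the vector of the first $2B$ moments of $\nu*N(0,\sigma^2)$, and let $p(z)=\prod_a(z-a)$.

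The map $\Phi$ is injective. Suppose that $\Phi(\theta)=\Phi(\theta')$ and $\sigma'\ge\sigma$. Convolution with $N(0,\sigma^2)$ acts invertibly on moments, so $\nu$ and $\nu'*N(0,\sigma'^2-\sigma^2)$ have the same first $2B$ moments. Hence $p^2$ has integral zero under the latter distribution. This forces $\sigma'=\sigma$ and $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$, and Lagrange interpolation gives $\nu'=\nu$.

The derivative of $\Phi$ is also injective. Normal smoothing is a bijection of the polynomials of degree at most $2B$. So a vector $(\dot w,\dot a,\tau)$ in the kernel satisfies
\[
\sum_a\big[\dot w_aQ(a)+w_a\dot a\,Q'(a)+\tfrac\tau2w_aQ''(a)\big]=0
\]
for every such polynomial $Q$. Taking $Q=p^2$ gives $\tau=0$. Hermite interpolation then gives $\dot w=\dot a=0$.

It follows that $|\theta-\theta'|\le C|\Phi(\theta)-\Phi(\theta')|$ within each polytope. Otherwise there would be a convergent sequence of pairs with $|\Phi(\theta)-\Phi(\theta')|/|\theta-\theta'|\to0$. Its two limits would coincide by injectivity, and the normalized differences would accumulate at a unit vector in the kernel of the derivative. The images of different polytopes are disjoint and compact, so they are at a positive distance.

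The powers $y,\ldots,y^{2B}$ have variances at most $C$. Hence, with probability at least $1-\alpha/4$, all medians of means have error at most $C\sqrt{t/n}$. Then $|\Phi(\hat\theta)-\Phi(\theta)|\le C\sqrt{t/n}$. For $n\ge Ct$, the estimate lies in the right polytope and $|\hat\theta-\theta|\le C\sqrt{t/n}$. The coefficients in \eqref{h} are bounded Lipschitz functions on each polytope, which completes the proof. \qed

\subsection{Proof of Lemma \ref{graph}}

Fix $k$ and omit it from the notation. For $\xi\in[0,1]^L$ put $T_\xi=\sum_j\xi_j\lfloor n_j/2\rfloor$. Deleting one observation lowers $T_\xi$ by a number in $[0,1]$, and the sum of these $n$ decrements is at most $2T_\xi$. For functions of independent variables with these two properties, the self-bounding inequality of \cite{MR} gives
\begin{equation}\label{self}
P(|T_\xi-\Ex T_\xi|\ge w)\le2\exp\Big(-\frac{w^2}{4(\Ex T_\xi+w)}\Big),\qquad w>0.
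\end{equation}
Since $\Ex N_k\le\min(n,n^2\chi)/2$, with probability at least $1-\alpha/8$ we have
\begin{equation}\label{N}
N_k\le\min(n,n^2\chi)+Cu\quad\text{for all }k.
\end{equation}

Now take $\xi_j=p_k(a|j)p_k(a'|j)$ and put $\bar n=\min(n,n^2/L)$. We have
\[
\Ex\lfloor n_j/2\rfloor\ge\tfrac13\Ex\, n_j\mathbf 1\{n_j\ge2\}=\tfrac13n\pi_j\big(1-(1-\pi_j)^{n-1}\big)\ge\tfrac1{12}n\pi_j\min(1,n\pi_j).
\]
If $q_k(a,a')=\sum_j\pi_j\xi_j\ge\eta$, then the levels with $\pi_j\ge\eta/(2L)$ contribute at least $\eta/2$ to this sum. Thus $\Ex T_\xi\ge\eta^2\bar n/48$.

Note that $\Psi(\chi,u)\ge\max(u,\sqrt{Lu})$. Considering the two terms of the minimum in $\Psi$ separately, we see that $n\ge C_0\Psi(\chi,u)$ with $C_0\ge1$ implies
\begin{equation}\label{nbar}
\bar n\ge C_0u,\qquad \bar n^2\ge C_0\,u\min(n,n^2\chi).
\end{equation}
By \eqref{self}, for large $C_0$ and with probability at least $1-\alpha/8$, we have $T_\xi\ge\eta^2\bar n/96$ for all $k,a,a'$ with $q_k(a,a')\ge\eta$.

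Given the observed levels of factor $k$, the products $h_a(y_i)h_{a'}(y_{i'})$ over the pairs are independent and bounded. By \eqref{h} their sum has conditional mean $T_\xi$. By Hoeffding's inequality, with probability at least $1-\alpha/4$ all these sums are within $C\sqrt{N_ku}$ of their means. On the event of Lemma~\ref{atoms}, replacing $h$ by $\hat h$ changes a sum by at most $CN_k\sqrt{t/n}\le C\sqrt{N_ku}$.

So the statistic of step (2) is within $C_1\sqrt{N_ku}$ of $T_\xi$ for a suitable $C_1$. If $q_k(a,a')=0$, then $T_\xi=0$ and there is no edge. If $q_k(a,a')\ge\eta$, then \eqref{N} and \eqref{nbar} give, for large $C_0$,
\[
2C_1\sqrt{N_ku}\le C\bar n/\sqrt{C_0}<\eta^2\bar n/96\le T_\xi,
\]
and there is an edge. \qed

\subsection{Proof of Theorem \ref{upper}}

We choose $\eta\le B^{-3}$ small in terms of $B$, and then $C_0$ large. The constants in the bounds involving $\eta$ below do not depend on $\eta$. We work on the event of Lemma~\ref{graph} and may assume that $|\hat a-a|\le\min(\sqrt\eta,1/(10B))$.

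\medskip\noindent\emph{Under (R1) a certificate exists.} Each $a\in\mA$ has a unique representation $\beta_0+\sum_kv_k$ with $v_k\in V_k$. Put $A=S$, $b=\beta_0$ and $\phi_k(a)=v_k$. The ends of an edge of $G_k$ occur on a common level $j$, so $\phi_k$ equals $f_k(j)$ at both.

\medskip\noindent\emph{Every certificate gives (i) and (ii).} This part uses neither (R1) nor (R2). Put $\psi_k=\Ex[\phi_k(\mu)\mid x_k]$. If $\phi_k(a)\ne\phi_k(a')$, then $\{a,a'\}$ is not an edge and $q_k(a,a')<\eta$. Therefore
\[
\|\phi_k(\mu)-\psi_k\|^2=\tfrac12\sum_{a,a'}q_k(a,a')\big(\phi_k(a)-\phi_k(a')\big)^2\le B^4\eta .
\]
Together with the definition of a certificate, this gives $\Var\sum_{k\in A\cup S}(\psi_k-f_k)\le C\eta$. By (A2) there are constants $c_k$ such that $\|\phi_k(\mu)-c_k-f_k\|^2\le C\eta$ for $k\in A\cup S$. So the event
\[
E=\big\{|\phi_k(\mu)-c_k-f_k|\le1/(10B)\text{ for all }k\in A\cup S\big\}
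\]
satisfies $P(E^c)\le C\eta<B^{-2}$.

By (A1), $E$ meets every event $\{\mu=a\}$ and every event $\{f_k=v\}$. Hence $\phi_k(a)-c_k$ is within $1/(10B)$ of a unique element $\ell_k(a)$ of $V_k$, the map $\ell_k:\mA\to V_k$ is onto, and $f_k=\ell_k(\mu)$ on $E$. It follows that $\hat d_k=d_k$ and that $\rho_k(a)$ is the rank of $\ell_k(a)$ in $V_k$. For $k\notin A\cup S$ we have $\hat d_k=d_k=1$. This proves (i). We also obtain
\begin{equation}\label{system}
a=\beta_0+\sum_{k\in S}\ell_k(a)\quad\text{for all }a\in\mA .
\end{equation}

The regression matrix in (3a) has full column rank. Otherwise there are functions $z_k:V_k\to\mathbb R$ with $z_k(0)=0$ and $\max_{k,v}|z_k(v)|=1$ such that $\sum_{k\in S}z_k(\ell_k(a))$ does not depend on $a$. Then $\sum_{k\in S}z_k(f_k)$ is constant on $E$, so its variance is at most $C\eta$. By (A1) and (A2) this variance is at least $B^{-3}$, a contradiction for small $\eta$. There are only boundedly many possible regression matrices, so their pseudoinverses are uniformly bounded. Now (ii) follows from \eqref{system} and Lemma~\ref{atoms}.

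\medskip\noindent\emph{If there is no certificate, (3b) gives (i) and (ii).} In this case (R2) holds. For $v\in V_k$ we have $q_k(v+g_k^-,v+g_k^+)\ge B^{-3}$. This gives $d_k$ edges of length $g_k^+-g_k^-$. The ends $a\le a'$ of any edge occur on a common level, so for some $v\in V_k$,
\[
v+g_k^-\le a\le a'\le v+g_k^+ .
\]
All four numbers belong to $\mA$. Every other edge is therefore shorter by at least $1/B$. Lengths are estimated with error at most $1/(5B)$, so (3b) keeps exactly the $d_k$ longest edges. Their lower ends are $v+g_k^-$, $v\in V_k$, and (i) and (ii) follow.

\medskip\noindent\emph{Proof of (iii).} For each $k\in S$ condition on the observed levels of factor $k$. Apply Hoeffding's inequality with a union bound over at most $n$ levels, and then Lemma~\ref{atoms}. Outside a further event of probability $\alpha/4$, the mean of $\hat h_a$ differs from $p_k(a|j)$ by less than $1/(2B)$ whenever $n_{j,k}\ge C\log(n/\alpha)$. Thus every value with $p_k(a|j)\ge1/B$ passes the threshold in (3c), and no value with $p_k(a|j)=0$ does. Since $|\mA|\le B$, some value passes. Let $a$ be the smallest one and let $v=f_k(j)$.

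Under (R1), $\mu=a$ determines $f_k$, so $\ell_k(a)=v$. Under (R2), if $j$ is full, then $a=v+g_k^-$. This gives the right cluster in case (3b). In case (3a) we have $P(\mu=a,f_k=v)\ge B^{-2}>P(E^c)$, so again $\ell_k(a)=v$. \qed

\subsection{Proof of Theorem \ref{lower}}

In this proof all constants are absolute. Every model has one active factor and $y=z+N(0,1)$, where $z=\pm1$ is a function of that factor. So (R1) holds.

\medskip\noindent\emph{Step 1: $n\ge c(t+\log r)$.} Take independent uniform factors. Fix a function $\zeta:\{1,\ldots,L\}\to\{\pm1\}$ taking each value on at least a third of the levels, and let $z=\zeta(x_k)$ in the $k$-th model. These models satisfy all the assumptions. The Kullback--Leibler divergence between any two samples is at most $2n$. The Bretagnolle--Huber inequality gives $2\alpha\ge e^{-2n}/2$, and Fano's inequality gives $(1-\alpha)\log r\le2n+\log2$. Together they prove the claim.

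\medskip\noindent\emph{Step 2: $n\ge c\sqrt{Lw}$ for $w=t$ and for $w=\log r$.} By Step 1 we may assume that $w\le c_1L$ for a small $c_1$. We may also assume that $n\le L/2$. Let the signs $\zeta(j)$ be independent and fair. The resulting model is admissible except with probability $2e^{-L/18}$. Let $\bar P_k$ be the distribution of the sample in the $k$-th model, averaged over $\zeta$.

The measures $\bar P_1$ and $\bar P_2$ agree on the event that no level of factor 1 or 2 is repeated. This event has probability at least $e^{-2n^2/L}$. For $w=t$ we get
\[
e^{-2n^2/L}\le2\alpha+4e^{-L/18}\le4\alpha,
\]
which proves the claim.

For $w=\log r$ let $\bar P_0$ be the distribution in which $z_1,\ldots,z_n$ are fair and independent of each other and of the design. Revealing the $z_i$ shows that the divergence of $\bar P_k$ from $\bar P_0$ is at most $\log 2$ times the expected number of observations that repeat an earlier level of factor $k$. This is at most $n^2/L$. Fano's inequality gives $0.8\log r\le n^2/L+\log2$. This proves the claim for $r\ge4$, and for $r<4$ it follows from the case $w=t$.

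\medskip\noindent\emph{Step 3: unbalanced levels.} Steps 1 and 2 prove the theorem unless $t\le c_1L$ and $\chi\ge30/L$. Assume these inequalities and suppose, for a contradiction, that
\begin{equation}\label{small}
n\le c_2\min\big\{L\sqrt{\chi t},\,L^{2/3}t^{1/3}\big\}.
\end{equation}
Then $n\le c_2L$, and Step 2 gives $t\le Cn^2/L\le Cn$. We choose a large constant $C_2$ first and then a small $c_2$. Put
\[
J=\lfloor L/6\rfloor,\qquad H=\max(1/\chi,C_2n),\qquad h=H/J\le1/4 .
\]

\emph{Construction.} Factors $3,\ldots,r$ are uniform and independent of everything else. Each of factors 1 and 2 has three disjoint sets of $2J$ levels, called $\mathsf P$, $\mathsf U$ and $\mathsf K$. The following random choices define a prior. They are made independently for the two factors.
\begin{itemize}
\item The levels of $\mathsf P$ have fixed signs, $J$ of each.
\item The levels of $\mathsf U$ have independent fair signs.
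\item The set $\mathsf K$ consists of $J$ units, where unit $i$ has the two levels $(i,\pm1)$. Independently, each unit receives a fair sign $\theta_i$ and is declared heavy with probability $h$. Heavy units have weight $1/h$ and light units have weight $1$.
\end{itemize}
Given $z$, a level of $\mathsf P$ is drawn uniformly from those with sign $z$. A level of $\mathsf K$ is drawn by choosing a unit $i$ proportionally to its weight and applying one of two rules. The \emph{pure} rule returns $(i,\theta_iz)$. The \emph{mixed} rule does the same in a heavy unit, and returns either level with probability $1/2$ in a light unit.

To generate an observation, choose the sets containing $(x_1,x_2)$ uniformly from
\[
(\mathsf K,\mathsf U),\quad(\mathsf P,\mathsf U),\quad(\mathsf P,\mathsf P),\quad(\mathsf U,\mathsf P),\quad(\mathsf U,\mathsf K).
\]
If one of the sets is $\mathsf U$, draw its level uniformly and let $z$ be the sign of that level. Otherwise let $z$ be fair. Draw the remaining levels independently given $z$. Under hypothesis $k\in\{1,2\}$, factor $k$ uses the pure rule and the other factor uses the mixed rule. Then $z$ is a function of $x_k$.

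\emph{Admissibility.} Call a draw from the prior typical if, in both factors, the number of heavy units lies in $[H/2,2H]$ and each sign occupies at least a third of $\mathsf U$. This fails with probability at most $Ce^{-cH}\le\alpha/2$ for large $C_2$. For a typical draw the total weight is at least $J$, and light units carry at least a fifth of it. All level probabilities are at most $1/H\le\chi$, so \eqref{chi} holds. Conditions (A1) and (A3) are clear. Condition (R2) holds because the light levels of the mixed factor, and all levels of the other factors, are full.

For (A2) it suffices to consider factors 1 and 2. Let $\Var(\phi_1(x_1)+\phi_2(x_2))=e^2$. The pair of sets and the sign $z$ define ten cells of probability at least $1/15$. Within a cell $x_1$ and $x_2$ are independent, and the distribution of each depends only on its own set and on $z$. So each $\phi_l$ has conditional variance at most $Ce^2$ in every cell, and the sum of the two conditional means is the same in all cells up to $Ce$. Moving along the list of five pairs shows that, up to $Ce$, the conditional mean of $\phi_l$ depends only on $z$. The two distributions given by the mixed rule for $z=\pm1$ share a component of mass $1/5$. So for the mixed factor, and hence also for the pure one, this dependence on $z$ is at most $Ce$. Thus $\Var\phi_l(x_l)\le Ce^2$, which is (A2).

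\emph{Reduction to independent units.} Put $\lambda=C_2n/J$ and $\rho=n/J\le h$. Consider an auxiliary experiment with the same prior on the sets $\mathsf K$. A unit of weight $w$ emits a Poisson$(\lambda w)$ number of points. Each point has a fair sign $z$ and a level given by the rule of its factor. We observe the level. With probability $\rho$ the point is \emph{labelled}, and we also observe $z$. Otherwise we observe $y=z+N(0,1)$.

The original sample, averaged over the signs of $\mathsf U$, can be simulated from this experiment. First draw the pairs of sets and the $\mathsf U$-levels of all $n$ observations. If an observation has a $\mathsf K$-coordinate and its $\mathsf U$-level is not repeated, use a fresh unlabelled point of the appropriate factor. For every other $\mathsf U$-level that occurs, draw its sign, and use fresh labelled points of that sign for the $\mathsf K$-coordinates that go with it. Points are taken in random order. Everything else can be generated directly.

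By \eqref{self}, the number of observations on repeated $\mathsf U$-levels is at most $C(n^2/J+t)\le Cn^2/J$, except with probability $\alpha/4$. For a typical draw, each factor supplies Poisson numbers of unlabelled points and of labelled points of each sign, with means at least $C_2n/2$ and $C_2n^2/(2J)$. For large $C_2$ the supply thus runs out with probability at most $\alpha/2$. So the selector yields a test in the auxiliary experiment whose two errors are each at most $2\alpha$.

\emph{Hellinger distance.} Under either hypothesis the $2J$ units are independent. Write a point of a unit as $(b,y)$ or $(b,z)$, where $b=\pm1$ indicates its level. Let $\nu$ be its distribution in a light unit under the mixed rule. Under the pure rule its density with respect to $\nu$ is $1+\theta g$, where $g=b\tanh y$ or $g=bz$. For $l$ points put
\[
D_l=\tfrac12\sum_{\theta=\pm1}\prod_{i=1}^l(1+\theta g_i),\qquad \Lambda=\lambda/h\le1 .
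\]
With respect to $\sum_l\nu^{\otimes l}/l!$, the data of one unit have densities
\[
p=he^{-\Lambda}\Lambda^lD_l+(1-h)e^{-\lambda}\lambda^lD_l,\qquad
p'=he^{-\Lambda}\Lambda^lD_l+(1-h)e^{-\lambda}\lambda^l
\]
under the pure and the mixed rule. Since $D_0=D_1=1$, they agree for $l\le1$. Always $|p-p'|\le(2\lambda)^l$.

On configurations with at least two labelled points use $(\sqrt p-\sqrt{p'})^2\le|p-p'|$. Their contribution to $\int(\sqrt p-\sqrt{p'})^2$ is at most $\sum_{l\ge2}(2\lambda)^ll^2\rho^2/l!\le C\lambda^2\rho^2$.

On the other configurations use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$. Here $D_l\ge\frac12\prod(1-|\tanh y_i|)$, with the product over unlabelled points. So the integral of $1/D_l$ over these configurations is at most $C^l$. Their contribution is at most
\[
\sum_{l\ge2}\frac{C^l\lambda^{2l}}{l!\,h\Lambda^l}\le C\lambda^2h .
\]
Since $\rho\le h$ and $\lambda$ is small, the Hellinger affinity of the two experiments is at least $\exp(-CJ\lambda^2h)$. By \eqref{small},
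\[
J\lambda^2h=C_2^2\,n^2H/J^2\le C'c_2^2\,t,
\]
where $C'$ depends only on $C_2$. The sum of the errors of a test is at least half the squared affinity. Hence $8e^{-t}\ge\exp(-2CC'c_2^2t)$. For small $c_2$ this contradicts $t\ge\log10$. \qed

\subsection{Proof of Theorem \ref{ties}}

Let $v\ne v'$ be elements of $V_1\times\cdots\times V_s$ with the same sum. Necessarily $s\ge2$. Put $N=2m+1$. Constants may depend on $m$ and on the sets $V_k$. Factors after the first $s+1$ are independent and uniform.

\emph{Two finite designs.} A factor $k\le s$ has one \emph{core} level for each element of $V_k$, with that element as its coefficient. It also has two \emph{arms}, each with one level in each of the layers $1,\ldots,N$. The coefficient is $v_k$ throughout the first arm and $v_k'$ throughout the second. Layer $0$ of an arm is the core level with the same coefficient. Factor $s+1$ has levels $0,\ldots,s$. The cells of the design are:
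\begin{itemize}
\item all combinations of core levels, with $x_{s+1}=0$;
\item for each arm and each $i=1,\ldots,N$, all combinations of levels from layers $i-1$ and $i$ of that arm, with $x_{s+1}=0$;
\item for each $k\le s$, one \emph{closing cell}, in which $x_{s+1}=k$, factor $k$ is at the core level $v_k$, and the other factors are in layer $N$ of a chosen arm.
\end{itemize}
In design I the chosen arm is the first one, and factor $s+1$ is inactive. In design II it is the second one, and we give level $k$ of factor $s+1$ the effect $v_k'-v_k$ relative to level $0$. So factor $s+1$ is active in design II. In both designs $\mu=\sum_kv_k$ on all cells outside the core.

Both designs have full rank. Indeed, let $b+\sum_k\phi_k$ vanish on all cells, where each $\phi_k$ is zero at the core level $0$ and $\phi_{s+1}(0)=0$. The core cells show that $b=0$ and that all $\phi_k$ vanish on the core. The arm cells extend this layer by layer, and the closing cells give $\phi_{s+1}=0$. By equivalence of norms, under the uniform distribution on cells and with this normalization,
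\begin{equation}\label{rank}
\sum_k\Ex\phi_k^2\le C\,\Ex\Big(b+\sum_k\phi_k\Big)^2 .
\end{equation}

\emph{Many levels.} Take $J=\lfloor L/C\rfloor$ copies of the design. They share the core levels and the levels of factor $s+1$, and have their own arms. An observation picks a copy and then a cell uniformly. Averaging \eqref{rank} over the copies gives (A2).

Next split each shared level into $J$ equally likely sublevels with the same coefficient, drawn independently for different factors. This makes the design nearly balanced. It preserves (A2), because the additional component of each $\phi_k$ is orthogonal to all the other terms. Condition (A1) holds for large $B$.

\emph{Indistinguishability.} For each copy and each layer $1,\ldots,N$, let a fair coin decide which arm receives which of two sets of level names. Suppose that a copy receives fewer than $m$ observations. A cell uses at most two layers, so some layer among $1,\ldots,N$ is unused. Let $i^*$ be the first one. In all layers above $i^*$, exchange the two arms and reverse the coins.

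This operation is a measure-preserving bijection between the cells and coins of this copy in design I and those in design II. It changes neither the observed names nor $x_{s+1}$ nor $\mu$. So the two averaged distributions of the sample are within total variation distance
\[
P(\text{some copy receives at least $m$ observations})\le J(n/J)^m .
\]
This is at most $1/3$ for $n\le cL^{1-1/m}$. One of the two average errors is then at least $1/3$. \qed

\subsection{Proof of Proposition \ref{general}}

(a) Form the pairs of step (2). Given the observed levels of factor $k$, the average distribution of $(\mu_i,\mu_{i'})$ over the pairs is
\[
Q_k=N_k^{-1}\sum_j\lfloor n_{j,k}/2\rfloor\;p_k(\cdot|j)\otimes p_k(\cdot|j).
\]
The bounds on $N_k$ and $T_\xi$ in the proof of Lemma~\ref{graph} do not involve the noise. Apply them with $\chi=\min(1,B/L)$ and $\eta=B^{-3}$. With probability at least $1-\alpha/4$, for all $k$ we have $c\bar n\le N_k\le C\bar n$, and $Q_k$ gives mass at least $c_0=c_0(B)$ to each point $(v+g_k^-,v+g_k^+)$, $v\in V_k$.

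Let $\mathcal Q_d$ be the set of distributions on $[-B,B]^2$ with at most $B^2$ atoms and the following two properties. The function $a'-a$ attains its maximum over the atoms at exactly $d$ points, which have mass at least $c_0$ and are at least $1/B$ apart. At all other atoms it is smaller by at least $1/B$. This set is weakly compact. The analysis of (3b) in the proof of Theorem~\ref{upper} shows that $Q_k\in\mathcal Q_{d_k}$.

Let $\varphi_Q$ be the characteristic function of $Q$ and put
\[
R_Q(w,w')=\frac{\varphi_Q(w,w')}{\varphi_Q(w,0)\,\varphi_Q(0,w')},\qquad |w|,|w'|\le\frac1{2B}.
\]
On this square both factors in the denominator, and the characteristic function of $\varepsilon$, have modulus at least $1/2$. Adding independent noise to the two coordinates does not change the ratio.

Suppose that $R_Q=R_{\tilde Q}$ for $Q\in\mathcal Q_d$ and $\tilde Q\in\mathcal Q_{\tilde d}$. By analyticity,
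\[
Q*(\tilde Q^{(1)}\otimes\tilde Q^{(2)})=\tilde Q*(Q^{(1)}\otimes Q^{(2)}),
\]
where superscripts denote marginals. On the support of a product measure, $a'-a$ has a unique maximizer. So it has $d$ maximizers on the support of the left side and $\tilde d$ on that of the right side, and $d=\tilde d$.

The compact sets $\{R_Q:Q\in\mathcal Q_d\}$, $d\le B$, are therefore at positive uniform distances from each other. Their elements are uniformly Lipschitz, so a fixed finite grid separates them. By Hoeffding's inequality, the empirical characteristic functions of the pairs $(y_i,y_{i'})$ estimate all $R_{Q_k}$ on this grid to the required accuracy, except with probability $Cre^{-c\bar n}\le\alpha/2$. For each $k$, choose the nearest of these sets.

\medskip
(b) \emph{Tree moments.} Take a tree on the observations $0,\ldots,m$, with a factor attached to each edge, and a subset $I$ of its vertices. Put
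\[
K=L^m\prod_{\text{edges}}\mathbf 1\{\text{the two ends share the level of its factor}\}\prod_{i\in I}y_i .
\]
Then $|\Ex K|\le C(B,m)$. If two versions $K,K'$ share $l\ge1$ observations, their trees form a connected graph on $2m+2-l$ observations. Using a spanning tree of it, we get
\[
\Ex|KK'|\le C(B,m)\,L^{2m}L^{-(2m+1-l)}=C(B,m)\,L^{l-1}.
\]
So the $U$-statistic for $\Ex K$ based on $n'$ observations has variance at most $C(B,m)\sum_{l=1}^{m+1}L^{l-1}/n'^{\,l}$. This is as small as we wish when $n'$ is a large multiple of $L^{m/(m+1)}$. Take medians over $Cu$ blocks and apply a union bound. Then all tree moments with at most $m$ edges are estimated to any fixed accuracy, with probability $1-\alpha$, from a constant multiple of $L^{m/(m+1)}u$ observations. It remains to show that a bounded $m$ and a fixed accuracy determine all $d_k$.

\emph{Approximation of the coefficients.} Let $P_k=\Ex[\,\cdot\mid x_k]$, let $Z\phi=\phi-\Ex\phi$, and put
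\[
R_k\phi=Z\big(L\pi_{x_k,k}\,P_kZ\phi\big).
\]
For $|A|\le B$ let $\Pi_A$ be the projection on the space of centered additive functions of the factors in $A$. The operator $R_A=\sum_{k\in A}R_k$ is symmetric, has norm at most $B^2$, and vanishes on the orthogonal complement of this space. For $\phi=\sum_{k\in A}\phi_k$ with centered terms, (A2) gives
\[
\|\phi\|^2=\sum_{k\in A}\langle P_k\phi,\phi_k\rangle\le\Big(\sum_{k\in A}\|P_k\phi\|^2\Big)^{1/2}\sqrt B\,\|\phi\| .
\]
Hence $\langle\phi,R_A\phi\rangle\ge B^{-2}\|\phi\|^2$. Define the following functions of $x_k$:
\[
F_{k,A}=B^{-2}\sum_{i=0}^{T-1}R_k(I-R_A/B^2)^i\,y .
\]
Their sum over $k\in A$ telescopes, which gives
\[
\Big\|\sum_{k\in A}F_{k,A}-\Pi_A\mu\Big\|\le e_T:=B(1-B^{-4})^T .
\]
They are bounded by $C(B,T)$, since $R_ky=R_k\mu$. Moreover, $L\pi_{x_k,k}P_k\phi$ is the expectation of $L\mathbf 1\{x_k'=x_k\}\phi(x',y')$ over an independent observation. So each joint moment of the $F_{k,A}$ is a polynomial in tree moments, whose size depends only on $B$, $T$ and the order of the moment.

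If $A\supset S$, then $\|\Pi_A\mu\|^2=\Var\mu$. Otherwise $\|\Pi_A\mu\|^2\le\Var\mu-B^{-5}$, by (A1) and (A2). For large $T$, maximizing the estimate of $\|\sum_kF_{k,A}\|^2$ therefore gives a set $A\supset S$. For this set, (A2) gives $\|F_{k,A}-Zf_k\|\le\sqrt B\,e_T$ for $k\in A$.

By compactness, the centered versions of $B$-separated distributions with different numbers of atoms are at Wasserstein distance at least some $c_0(B)>0$. Take $T$ so large that also $\sqrt B\,e_T<c_0/4$. Finitely many moments, known to a fixed accuracy, determine a distribution on a bounded interval to within $c_0/4$ in this distance. Applied to $F_{k,A}$, they determine $d_k$ for $k\in A$. For $k\notin A$ we have $d_k=1$. \qed

\end{document}
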